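# A Dichotomy for the Window Size of Output Multi-Tiered Strictly Local Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, for every fixed system of output tiers, whether the window size $k$ of a total output multi-tiered strictly local function can be bounded by the size of its canonical transducer. A condition on four symbols at a time divides the systems into *tame* and *wild* ones. On a tame system, the least window is polynomially bounded, locality is decidable in polynomial time, and a valid window can be learned in polynomial time and data. On a wild system, for a suitable fixed input alphabet, locality is undecidable, the least window has no computable bound, and no learner with computable bounds on time and data can find a valid window. Data is measured against the canonical transducer throughout.

## 1 Introduction

In this paper, we study string-to-string functions whose behaviour at each step depends only on the last $k-1$ symbols written on each of several output tiers. We call $k$ the *window*. We ask how large the window may have to be, and whether a learner that is not given it can find it. The answer depends on how the tiers overlap, and we give it for every possible arrangement.

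Burness and McMullin (2019) introduced the one-tier case as a model of long-distance phonology. Their examples are Samala sibilant harmony, on the tier {s, ʃ}, and Georgian liquid dissimilation, on the tier {l, r}. They learn total functions efficiently when $k=2$, and observe that a language with both processes would need two tiers. They name larger windows and multiple tiers as directions for extending their result.

Later work speeds up tier induction for $k=2$ (Burness and McMullin, 2021a), defines the multi-tiered functions (Burness and McMullin, 2020), and learns a subclass in which each input symbol consults one tier (Burness and McMullin, 2021b; see also Burness, 2022). To our knowledge, this work takes the window as given.

We show exactly how far efficient learning extends when the window must be found. Fix the output alphabet and the tiers, and measure a total function by its canonical transducer. On a tame system, a polynomial window suffices whenever any window does, and one within a constant factor of the least can be found in polynomial time (Theorem 1). On a wild system, there is no computable bound (Theorem 2). The same line separates efficient learnability from unlearnability within computable bounds (Theorem 3). For example, the sibilant and liquid tiers together are wild. They stay wild if we add the tier {s, l}, and become tame if we also add {ʃ, r}.

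The closest earlier result comes from trace theory. Aalbersberg and Hoogeboom (1989) ask, in our terms, whether two regular languages contain strings with identical projections on every tier (see also Lohrey and Steinberg, 2008). Join two symbols when they share a tier. Their problem is decidable exactly when the resulting graph induces neither a pair of disjoint edges nor a path on four vertices. We borrow these two obstructions and the idea of simulating counters on the path.

Their theorem does not settle our question, and their criterion differs from ours. A window sees only the end of each projection, so a tier can fill up and cease to constrain the others. Adding the whole alphabet as a tier, for instance, makes their problem easy but can leave ours undecidable.

Section 2 fixes notation, and Section 3 defines tame and wild systems. Section 4 proves a pumping lemma for tame systems, which is the main technical step. Section 5 derives the three theorems. Section 6 discusses their scope, and Section 7 concludes.

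## 2 Preliminaries

### 2.1 Strings and graphs

The output alphabet $\Delta$ is fixed and has $n\ge1$ symbols. The empty string is $\lambda$. We write $\mathtt{Pref}^m(w)$ and $\mathtt{Suff}^m(w)$ for the first and last $m$ symbols of $w$, or for $w$ itself if it is shorter. For $\Theta\subseteq\Delta$, the *projection* $\pi_\Theta(w)$ deletes the symbols outside $\Theta$.

A *graph* is a finite directed multigraph. Unless we say otherwise, each edge is labelled by one symbol or by $\lambda$. The *size* of a graph is the larger of its numbers of vertices and edges. When we project a path, we mean the string that it spells. Two paths are *parallel* if they have the same first vertex and the same last vertex.

### 2.2 Functions and transducers

All functions $f:\Sigma^*\to\Delta^*$ in this paper are total and subsequential. Let $f^p(w)$ be the longest common prefix of the strings $f(wx)$ with $x\in\Sigma^*$, and let

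$$\mathtt{tails}_f(w)=\{(x,v)\mid f(wx)=f^p(w)\,v\}.$$

Every such function has a *canonical transducer* (Oncina et al., 1993), which we write in the delimited form of Chandlee et al. (2015). It has an initial state $q_0$, which is left on the start marker $\rtimes$, and a final state, which is entered on the end marker $\ltimes$. Its remaining, *ordinary* states correspond one-to-one to the sets $\mathtt{tails}_f(w)$. After reading $\rtimes w$, it has written $f^p(w)$.

We write $\|f\|$ for the size of this transducer: the number of states, plus the number of transitions, plus the total length of their outputs.

### 2.3 Strict locality and tiers

A *tier system* is a set $\mathcal S$ of subsets of $\Delta$, called *tiers*. The following class is due to Burness and McMullin (2020).

**Definition 1. (Locality)** *A function $f$ is output multi-tiered strictly $k$-local on $\mathcal S$, or $k$-local for short, if $\mathtt{tails}_f(w_1)=\mathtt{tails}_f(w_2)$ whenever*

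$$\mathtt{Suff}^{k-1}(\pi_\Theta(f^p(w_1)))=\mathtt{Suff}^{k-1}(\pi_\Theta(f^p(w_2)))\quad\text{for all }\Theta\in\mathcal S.$$

*Any such $k\ge1$ is a valid window, and $f$ is local on $\mathcal S$ if it has one.*

With one tier, these are the OTSL$_k$ functions. For a given $k$, we can decide $k$-locality by listing the reachable combinations of a state and a tuple of tier suffixes.

## 3 Tame and wild tier systems

**Definition 2. (Tame and wild)** *A system $\mathcal S$ is wild if there are tiers $\Theta,\Theta'$ and four distinct symbols $a,b\in\Theta$ and $c,d\in\Theta'$ such that at most one of the pairs*

$$\{a,c\},\quad\{a,d\},\quad\{b,c\},\quad\{b,d\}$$

*is contained in a tier $\Omega\in\mathcal S$ with $\Omega\subseteq\Theta\cup\Theta'$. Otherwise $\mathcal S$ is tame.*

**Remark 1.** Any witness has $a,b\notin\Theta'$ and $c,d\notin\Theta$, since otherwise $\Theta$ or $\Theta'$ would contain two of the pairs. A system of two tiers is therefore wild exactly when each has at least two symbols that the other lacks. Systems closed under union are tame, as is the system of all two-element tiers. The system consisting of {s, ʃ}, {l, r} and $\Delta$ is wild as soon as $\Delta$ has a fifth symbol.

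It is convenient to write outputs with the most recent symbol first. A *history* of an ordinary state $q$ is the reversal of $f^p(w)$, for an input $w$ that leads to $q$. Two strings *agree to depth $m$*, written $u\sim_m v$, if

$$\mathtt{Pref}^m(\pi_\Theta(u))=\mathtt{Pref}^m(\pi_\Theta(v))\quad\text{for all }\Theta\in\mathcal S.$$

**Lemma 1.** *A function $f$ is $(m+1)$-local if and only if no two distinct ordinary states have histories that agree to depth $m$. There is a graph $G_f$ of size at most $\|f\|$ in which the paths from each ordinary state $q$ to $q_0$ spell exactly the histories of $q$.*

*Proof.* The first claim restates Definition 1. For the second, delete the final state. Replace each remaining transition from $q$ to $q'$ by a path from $q'$ to $q$ that spells its output backwards, using one $\lambda$-edge if the output is empty. □

Conversely, we can build functions with prescribed histories.

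**Lemma 2.** *Let $G$ be a graph whose edges are labelled by strings, with a vertex $\iota$ that is reachable from every vertex. Suppose that all vertices but at most one have an incoming edge with a nonempty label. Then we can construct a canonical transducer whose input symbols are the edges of $G$ and whose ordinary states are its vertices. The histories of $q$ are the labels of the paths from $q$ to $\iota$.*

*Proof.* On $\rtimes$, write $\lambda$ and enter $\iota$. In state $q$, on an input that is an edge from $p$ to $q$, write its label backwards and enter $p$. On any other edge, write $\lambda$ and stay at $q$. On $\ltimes$, write $\lambda$.

Since $f(w)$ is a prefix of every $f(wx)$, we have $f^p=f$. All states are reachable and have the stated histories. Of any two vertices, one has an incoming edge with a nonempty label. On that input it writes something and the other writes nothing, so their tails differ. □

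## 4 Useful properties of tame systems

A symbol is *live* if it belongs to some tier, and an edge is live if its label is. Two distinct symbols are *linked* if some tier contains both. Let $\Gamma(c)$ be the set of symbols linked to $c$. For $Z\subseteq\Delta$, let $\mathcal S_Z$ consist of the tiers that are disjoint from $Z$.

**Lemma 3.** *Let $\mathcal S$ be tame.*

1. *Every $\mathcal S_Z$ is tame.*
2. *If $c$ and $d$ are distinct and not linked, then $\Gamma(c)\subseteq\Gamma(d)$ or $\Gamma(d)\subseteq\Gamma(c)$.*

*Proof.* If $\Theta$ and $\Theta'$ avoid $Z$, so does every tier inside their union. This gives (1).

For (2), suppose that $b\in\Gamma(c)-\Gamma(d)$ and $b'\in\Gamma(d)-\Gamma(c)$. The four symbols are distinct. One tier contains $c,b$ and another contains $b',d$. Of the four mixed pairs, only $\{b,b'\}$ can lie in a tier, so $\mathcal S$ is wild. □

Next we show that two agreeing strings can be compared using only counters. For $m\ge1$, let $\mathtt{cut}_m(w)$ be the shortest prefix of $w$ in which some symbol occurs $m$ times, or $w$ itself if there is none. Write $u\approx_m v$ if $\mathtt{cut}_m(\pi_\Theta(u))=\mathtt{cut}_m(\pi_\Theta(v))$ for every tier $\Theta$. A string of length $nm$ contains some symbol $m$ times, so

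$$u\sim_{nm}v\ \Longrightarrow\ u\approx_m v\ \Longrightarrow\ u\sim_m v.\tag{1}$$

A *stage* of two paths $\alpha,\beta$ is a pair $(\alpha_0,\beta_0)$ of initial segments. The *lag* of a live symbol $c$ at this stage is its number of occurrences in $\alpha_0$ minus its number in $\beta_0$. Put

$$U_\Theta=\mathtt{cut}_m(\pi_\Theta(\alpha_0)),\qquad V_\Theta=\mathtt{cut}_m(\pi_\Theta(\beta_0)).$$

The stage is *$m$-aligned* if, for every tier $\Theta$, one of $U_\Theta,V_\Theta$ extends the other by a power of a single symbol. The power may be empty.

**Lemma 4. (Scheduling)** *Let $\mathcal S$ be tame and $\alpha\approx_m\beta$. There is a sequence of $m$-aligned stages from the empty stage to $(\alpha,\beta)$ in which each step reads one more edge of one path.*

*Proof.* We show that every aligned stage other than $(\alpha,\beta)$ has an aligned successor. Both $U_\Theta$ and $V_\Theta$ are prefixes of

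$$W_\Theta=\mathtt{cut}_m(\pi_\Theta(\alpha))=\mathtt{cut}_m(\pi_\Theta(\beta)).$$

Reading the next edge of $\alpha$ destroys alignment only in the following situation. Its label $b$ lies in a tier $\Theta$, no symbol of $\Theta$ occurs $m$ times in $\alpha_0$, and

$$U_\Theta=V_\Theta\,a^i\quad\text{with } i\ge1 \text{ and } a\ne b.$$

This cannot happen if $\beta_0=\beta$, since then $V_\Theta=W_\Theta$. By symmetry, we may assume that both paths have a next edge and that both steps fail. The next label $c$ of $\beta$ then lies in a tier $\Theta'$, no symbol of $\Theta'$ occurs $m$ times in $\beta_0$, and

$$V_{\Theta'}=U_{\Theta'}\,d^j\quad\text{with } j\ge1\text{ and } d\ne c.$$

These equations show that no symbol of $\Theta\cup\Theta'$ occurs $m$ times in either segment. Thus $\mathtt{cut}_m$ has removed nothing on any tier $\Omega\subseteq\Theta\cup\Theta'$. The lag of $a$ is positive, that of $d$ is negative, and the other symbols of $\Theta\cup\Theta'$ have lag zero. In particular $a\notin\Theta'$ and $d\notin\Theta$.

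Suppose that a tier $\Omega\subseteq\Theta\cup\Theta'$ contains $a$. Alignment gives $U_\Omega=V_\Omega a^i$, so $d\notin\Omega$. Also $c\notin\Omega$, since otherwise $V_\Omega c$ and $V_\Omega a$ would both be prefixes of $W_\Omega$, although $c\neq a$. Symmetrically, no such tier contains both $d$ and $b$.

Taking $\Omega=\Theta$ shows that $c\notin\Theta$, so the four symbols are distinct. They witness that $\mathcal S$ is wild, a contradiction. □

**Lemma 5. (Silent cycles)** *Suppose that a path traverses live edges at most $L$ times. For every $m$, there is a parallel path with the same tier projections that uses at least $m$ times each edge that the original uses at least $L+2$ times.*

*Proof.* Such an edge is not live. At least $L+1$ stretches of the path run from one use of it to just before the next, and one of these has no live edge. This stretch is a cycle through the edge. Insert $m$ extra copies of it where it begins, and do the same for every such edge. □

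The next lemma says that agreement to polynomial depth can be extended to any depth. Its clause about frequently used edges is what makes the induction work.

**Lemma 6. (Pumping)** *For every tame $\mathcal S$ there is a polynomial $K$ with the following property. Let $\alpha,\beta$ be paths in a graph $G$ of size at most $N$, with $\alpha\sim_{K(N)}\beta$. For every $m\ge1$, there are paths $\alpha^*,\beta^*$, parallel to $\alpha,\beta$ respectively, such that:*

1. *$\alpha^*\sim_m\beta^*$;*
2. *every edge used at least $K(N)$ times by $\alpha$ is used at least $m$ times by $\alpha^*$, and likewise for $\beta$ and $\beta^*$.*

*Proof.* We use induction on the number of live symbols. If there are none, Lemma 5 gives the result with $K(N)=N+1$.

Otherwise, for every nonempty set $Z$ of live symbols, $\mathcal S_Z$ is tame and has fewer live symbols. Enlarging a polynomial preserves the stated property. So one polynomial $J$ serves for all these systems, and we may assume that it has nonnegative integer coefficients and that $J(N)\ge N$.

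Put $M_{-1}=1$, and for $r=0,\dots,n$ define

$$N_r=3N+nM_{r-1},\qquad M_r=N\cdot J(N_r).$$

Both sequences are nondecreasing in $r$. Finally, put

$$M=M_{n-1},\qquad L=N^2(2M)^n,\qquad K=(n+1)(L+1)+2J(N_n).$$

All of these are polynomials in $N$.

If $\alpha$ and $\beta$ together traverse live edges at most $L$ times, their tier projections are equal and Lemma 5 applies. So assume that they traverse more. By (1), we have $\alpha\approx_{L+1}\beta$. Take the sequence of stages from Lemma 4, and consider only those at which at most $L$ live edges have been read in total. At these stages $\mathtt{cut}_{L+1}$ removes nothing, so each tier contains at most one symbol of nonzero lag.

*Residues.* At one such stage, write $\alpha=\alpha_0\alpha_1$ and $\beta=\beta_0\beta_1$. Let $x$ list, in a fixed order, each symbol of positive lag as many times as its lag. Define $y$ in the same way from the negative lags. If $w_\Theta$ is the shorter of $\pi_\Theta(\alpha_0)$ and $\pi_\Theta(\beta_0)$, then

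$$\pi_\Theta(\alpha_0)=w_\Theta\,\pi_\Theta(x),\qquad \pi_\Theta(\beta_0)=w_\Theta\,\pi_\Theta(y).\tag{2}$$

We call $x\alpha_1$ and $y\beta_1$ the *residues*. Their projections are those of $\alpha$ and $\beta$ with $w_\Theta$ removed from the front, so they agree to depth $K-L\ge M$.

Call a live symbol $c$ *ready* if both residues begin with $c^{M_{|\Gamma(c)|}}$ on every tier that contains $c$. Since the residues agree to depth $M$, it is enough for one of them to do so. In particular, a symbol $c$ whose lag has absolute value at least $M_{|\Gamma(c)|}$ is ready.

*Case 1: no symbol is ready at any of these stages.* All lags are then below $M$ in absolute value. There are at most $L$ possible combinations of two current vertices and a vector of lags. Choose one stage for each number $0,\dots,L$ of live edges read. Two of these stages have the same combination.

We can therefore write $\alpha=\alpha_0\gamma\alpha_1$ and $\beta=\beta_0\gamma'\beta_1$, where the two stages are $(\alpha_0,\beta_0)$ and $(\alpha_0\gamma,\beta_0\gamma')$. The paths $\gamma,\gamma'$ are closed and contain each live symbol equally often. The set $Z$ of live symbols that they contain is nonempty.

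The two stages have the same $x$ and $y$. Let their common parts on $\Theta$ be $w_\Theta$ and $w_\Theta z_\Theta$. By (2),

$$\pi_\Theta(x\gamma)=z_\Theta\,\pi_\Theta(x),\qquad \pi_\Theta(y\gamma')=z_\Theta\,\pi_\Theta(y).$$

Hence $z_\Theta$ is nonempty exactly when $\Theta$ meets $Z$, and

$$\pi_\Theta(\alpha_0\gamma^m)=w_\Theta z_\Theta^m\,\pi_\Theta(x),\qquad \pi_\Theta(\beta_0\gamma'^m)=w_\Theta z_\Theta^m\,\pi_\Theta(y).\tag{3}$$

Attach fresh paths to $G$ that spell $x$ and $y$ and lead to the first vertices of $\alpha_1$ and $\beta_1$. The new graph has size at most $N_n$. In it, the residues at the later stage are paths that agree to depth $J(N_n)$.

Apply the induction hypothesis for $\mathcal S_Z$. The resulting paths must begin with the fresh ones, so they have the form $x\alpha_1^*$ and $y\beta_1^*$. Now

$$\alpha_0\gamma^m\alpha_1^*\ \sim_m\ \beta_0\gamma'^m\beta_1^*.$$

On tiers that meet $Z$, this follows from the common prefix $w_\Theta z_\Theta^m$ in (3). On the other tiers, it follows from (3) and the induction hypothesis.

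An edge used $K$ times by $\alpha$ is used at least $L+2$ times in $\alpha_0\gamma$ or at least $J(N_n)$ times in $\alpha_1$. The induction hypothesis handles the second kind. Applying Lemma 5 to the initial segment $\alpha_0\gamma$ handles the first kind without changing any projection. The same holds for $\beta$.

*Case 2: some symbol is ready at one of these stages.* Take the first such stage, let $c$ be ready there, and put $r=|\Gamma(c)|$. We claim that every symbol $d$ of nonzero lag satisfies

$$d\notin\Gamma(c)\cup\{c\}\quad\text{and}\quad|\mathrm{lag}(d)|\le M_{r-1}.\tag{4}$$

At the empty stage there is nothing to prove. Otherwise, $c$ was not ready one step earlier, so the last step lengthened $w_\Theta$ for some tier $\Theta$ containing $c$. That step therefore read a symbol $b\in\Theta$ on the side that was behind. It lowered $|\mathrm{lag}(b)|$ by one and appended $b$ to $w_\Omega$ for every tier $\Omega$ containing $b$. If $b$ were $c$, then $c$ would already have been ready. So $b\in\Gamma(c)$.

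Now let $d$ have nonzero lag after the step. Before the step, both $b$ and $d$ had nonzero lag, so they are not linked. In particular $d\ne c$. Nor is $d$ linked to $c$, because on a tier containing both, one residue would begin with $d$ instead of $c$.

Since $b\in\Gamma(c)-\Gamma(d)$, Lemma 3 gives $\Gamma(d)\subsetneq\Gamma(c)$. The symbol $d$ was not ready before the step, and the step did not increase its absolute lag. Thus $|\mathrm{lag}(d)|<M_{|\Gamma(d)|}\le M_{r-1}$, which proves (4).

By (4), we have $|x|+|y|\le nM_{r-1}$, and $x$ and $y$ are invisible on the tiers containing $c$. Readiness then implies that each of $\alpha_1,\beta_1$ contains $M_r$ copies of $c$ before any symbol of $\Gamma(c)$, because the first such symbol shares a tier with $c$.

Build a graph from the following parts:

- a copy $G^\circ$ of $G$ without the edges labelled in $\Gamma(c)$;
- a full copy of $G$;
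- a $\lambda$-edge from each vertex of $G^\circ$ to its twin in the full copy;
- fresh paths that spell $x$ and $y$ and lead to the first vertices of $\alpha_1$ and $\beta_1$ in $G^\circ$.

This graph has size at most $N_r$. Lift each residue to it, crossing to the full copy just before the first symbol of $\Gamma(c)$, or at the end if there is none. The lifts agree to depth $J(N_r)$. Each uses some $c$-labelled edge of $G^\circ$ at least $M_r/N=J(N_r)$ times.

Apply the induction hypothesis for $\mathcal S_{\{c\}}$. Remove the fresh paths and the crossing edges from the result, and identify the two copies. This gives paths $\alpha_1^*,\beta_1^*$ in $G$, parallel to $\alpha_1,\beta_1$, such that $x\alpha_1^*$ and $y\beta_1^*$ agree to depth $m$ on $\mathcal S_{\{c\}}$.

By clause 2, and since $G^\circ$ cannot be re-entered, each of $\alpha_1^*,\beta_1^*$ has $m$ copies of $c$ before any symbol of $\Gamma(c)$. On a tier $\Theta$ containing $c$, both $\alpha_0\alpha_1^*$ and $\beta_0\beta_1^*$ therefore begin with $w_\Theta c^m$. On the other tiers, they agree to depth $m$ by (2).

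Finally, an edge used $K$ times by $\alpha$ is used at least $L+2$ times in $\alpha_0$ or at least $2J(N_r)$ times in $\alpha_1$. In the first case, apply Lemma 5 to $\alpha_0$. In the second, one of its two copies is used $J(N_r)$ times by the lift, and the induction hypothesis applies. The same holds for $\beta$. □

## 5 Bounding and learning the window

### 5.1 The window on a tame system

**Theorem 1.** *Fix a tame system $\mathcal S$.*

1. *There is a polynomial $K$ such that every total subsequential function $f$ that is local on $\mathcal S$ is $(K(\|f\|)+1)$-local.*
2. *Given the canonical transducer of $f$, we can decide in polynomial time whether $f$ is local on $\mathcal S$. If it is, we can compute in polynomial time a valid window that is at most $n$ times the least one.*

*Proof.* Put $N=\|f\|$ and take $K$ from Lemma 6. Suppose that two distinct states have histories that agree to depth $K(N)$. Applying Lemma 6 in $G_f$ gives histories of the same two states that agree to any depth. By Lemma 1, $f$ is then not local. This proves (1).

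For (2), we first test, for a given $m$, whether two distinct states have histories $u\approx_m v$. We follow two paths in $G_f$ and keep a configuration consisting of:

- the two current vertices;
- the number of occurrences of each symbol on each path, capped at $m$;
- for each tier, which of $U_\Theta,V_\Theta$ is longer, and the power of one symbol by which it exceeds the other.

A move reads one edge on one side. The counts determine which strings $U_\Theta$ or $V_\Theta$ receive its label, and the move is allowed only if the stage stays aligned. We start at any two distinct ordinary states. We accept when both paths are at $q_0$ and no tier has an excess.

Acceptance implies $u\approx_m v$, and Lemma 4 gives the converse. There are at most

$$N^2(m+1)^{2n}(2nm+1)^{|\mathcal S|}$$

configurations, so the test takes time polynomial in $N$ and $m$.

If there is only one ordinary state, return the window 1. Otherwise run the test for $m=1,\dots,K(N)$. If it always finds a pair, then (1) and part 1 show that $f$ is not local. If not, take the least $m$ for which it finds none. By (1), the window $nm+1$ is valid. The least window $k$ is at least 2, and the test finds no pair for $k-1$, again by (1). So $nm+1\le n(k-1)+1\le nk$. □

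The degree of $K$ cannot be made independent of the system, even for the simplest tiers.

**Proposition 1.** *Let $\Delta=\{c_1,\dots,c_n\}$, and let $\mathcal S$ be the tame system of singleton tiers. For every $t\ge2$, there is a local function of size $O(nt)$ whose least window exceeds $t^n$.*

*Proof.* Apply Lemma 2 to a graph with vertices $p,q,\iota$. It has an edge $p\to\iota$ labelled $c_1^t$, an edge $q\to\iota$ labelled $c_n$, and $n$ loops. Loop $i$ is at $q$ for odd $i$ and at $p$ for even $i$. Its label is $c_ic_{i+1}^t$ for $i<n$, and $c_n^t$ for $i=n$. Only $\iota$ has an empty history, and it has no other.

Take histories of $p$ and $q$ in which loop $i$ is used $x_i$ times, and put $x_0=1$. They agree to depth $m$ exactly when, for each symbol, the two counts are equal or are both at least $m$. For $i<n$, the counts of $c_i$ are $tx_{i-1}$ and $x_i$. The counts of $c_n$ differ modulo $t$, and one of them is $tx_{n-1}$ or $tx_{n-1}+1$.

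Agreement to depth $t^n+2$ would force $x_i=t^i$ for all $i<n$, and would then fail on $c_n$. So the function is local. Choosing these values of $x_i$ and a large $x_n$ gives agreement to depth $t^n$. □

### 5.2 The window on a wild system

We use the following consequence of Conway's (1987) simulation of register machines. Given a finite list of positive rationals, let $F(t)=rt$, where $r$ is the first member of the list for which $rt$ is an integer. If there is no such member, $F(t)$ is undefined. There is a fixed list for which it is undecidable whether iterating $F$ from a given positive integer $t_0$ *halts*, that is, reaches a value at which $F$ is undefined.

Let $P$ be the product of the denominators in this list. Which member applies to $t$ depends only on $t$ modulo $P$. So there are a set $I\subseteq\{1,\dots,P\}$ and positive integers $A_i,B_i$ such that

$$F(Px+i)=A_ix+B_i\qquad(i\in I,\ x\ge0),$$

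and $F$ is undefined elsewhere.

**Theorem 2.** *Fix a wild system $\mathcal S$. There is an input alphabet $\Sigma$ for which it is undecidable whether a total subsequential function $f:\Sigma^*\to\Delta^*$ is local on $\mathcal S$. No computable function of $\|f\|$ bounds the least window of those that are.*

*Proof.* Take $\Theta,\Theta',a,b,c,d$ as in Definition 2, and call a tier *inner* if it lies inside $\Theta\cup\Theta'$. Name the symbols so that the only mixed pair that may lie in an inner tier is $\{b,c\}$. We say that the system is *bridged* if some inner tier $\Theta''$ does contain this pair.

Each inner tier meets $\{a,b,c,d\}$ in a subset of $\{a,b\}$, of $\{c,d\}$ or, in the bridged case, of $\{b,c\}$. The tiers $\Theta,\Theta',\Theta''$ meet it in exactly these pairs.

Given $t_0$, form a graph with vertices $\iota$, $g$, $s$ and $h_i$ for $i\in I$. Its edges are listed below. The index $i$ ranges over $\{1,\dots,P\}$ in the first two rows, and $i,j$ range over $I$ in the others.

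| Edge | Bridged label | Unbridged label |
|---|---|---|
| loop at $g$ | $ad$ | $aba\;c^id$ |
| $g\to g$ and $g\to\iota$ | $ad\;cb^i$ | $aba\;abb\;c^id\;d$ |
| loop at $h_i$ | $a^Pd^{A_i}$ | $(baa)^P(c^id)^{A_i}$ |
| $h_i\to h_j$ and $h_i\to\iota$ | $a^id^{B_i}\,b^ic$ | $(baa)^i\,bba\,(c^id)^{B_i}\,d$ |
| $s\to h_i$ | $d^{t_0}c$ | $a\,(cd)^{t_0}\,d$ |

Also give every vertex a loop labelled by a string $z$ that lists the symbols outside $\Theta\cup\Theta'$. This string is invisible on inner tiers and visible on all others. Lemma 2 turns the graph into a function $f$, and the number of input symbols does not depend on $t_0$. We show that $f$ is local if and only if the iteration from $t_0$ halts.

*Pairs other than $g,s$.* The histories of $\iota$ are empty on inner tiers. In the bridged case, on $\Theta''$, the histories of $g$ and $s$ begin with $c$ and those of $h_i$ begin with $b^ic$. In the unbridged case, on $\Theta$, the histories of $g$ and $s$ begin with $a$ and those of $h_i$ begin with $b$. On $\Theta'$, those of $h_i$ begin with $c^id$. So no pair of distinct states other than $g,s$ has histories that agree to depth $P+1$.

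*The histories of $g$ and $s$.* On each of $\Theta$ and $\Theta'$, these histories spell a list of positive integers.

- In the bridged case, a number $t$ is written $a^tb^i$ on $\Theta$, for some $i$, and $d^tc$ on $\Theta'$.
- In the unbridged case, it is written $(aba)^tabb$ on $\Theta$. On $\Theta'$ it is written as $t$ factors of the form $c^id$, followed by $d$.

For $s$ in the unbridged case, we use the identity $a\,(baa)^t\,bba=(aba)^t\,abb\,a$, which leaves a harmless final $a$. Such shifted codes are a standard device in reductions to Post's correspondence problem. In both cases, the code for $t$ has length at most $(P+3)(t+1)$, and any prefix made of complete codes determines the corresponding numbers.

A history of $g$ spells the same list on both tiers, and every nonempty list can occur. A history of $s$ spells

$$y_0,\dots,y_r\ \text{ on }\Theta\qquad\text{and}\qquad t_0,F(y_0),\dots,F(y_r)\ \text{ on }\Theta',$$

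where the $y_l$ are arbitrary members of the domain of $F$. Indeed, taking the third-row loop at $h_i$ exactly $x$ times and then a fourth-row edge contributes $Px+i$ to the first list and $A_ix+B_i$ to the second.

*The iteration halts.* Let its values be $t_0,\dots,t_e$, and put $D=(P+3)\sum_{l\le e}(t_l+1)$. Suppose that histories of $g$ and $s$ agree to depth $D$. We show by induction that $y_l=t_l$ for all $l\le e$.

If this holds below $l$, the list of $s$ on $\Theta'$ begins with $t_0,\dots,t_l$. By agreement on $\Theta'$, so does the list of $g$. By agreement on $\Theta$, so does the list of $s$ on $\Theta$. Hence $y_l$ exists and equals $t_l$.

For $l=e$, this puts $t_e$ in the domain of $F$, a contradiction. Since $D\ge P+1$, the function $f$ is $(D+1)$-local.

*The iteration does not halt.* Given $m\ge1$, take the history $v$ of $s$ with $y_l=t_l$ for $l<m$. Take a history $u$ of $g$ with list $t_0,\dots,t_{m-1}$, choosing its indices $i$ to match the runs of $b$ in $v$ in the bridged case, and the runs of $c$ in the unbridged case. Neither path uses a $z$-loop.

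On $\{a,b\}$ and on $\{c,d\}$, the projection of $u$ is a prefix of that of $v$. In the bridged case this also holds on $\{b,c\}$, where the projections are $cb^{i_0}\cdots cb^{i_{m-1}}$ and the same string followed by $c$. Each of $a,b,c,d$ occurs at least $m$ times in $u$. Thus $u$ and $v$ agree to depth $m$ on every inner tier.

The strings $z^mu$ and $z^mv$ are also histories of $g$ and $s$, and they agree to depth $m$ on every tier. So $f$ is not local.

This proves undecidability. A computable bound on the least window would decide locality, since we could test that one window. □

### 5.3 Learning results

We use identification from characteristic samples (de la Higuera, 1997). A *sample* of $f$ is a finite set of pairs $(w,f(w))$, and its size is their total length. Our learners must report a window as well as a transducer.

**Definition 3. (Window learner)** *A window learner for $\mathcal S$, with time bound $p$ and data bound $q$, is an algorithm with the following properties for every function $f$ that is local on $\mathcal S$.*

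1. *On any sample of $f$ of size $m$, it halts within $p(m)$ steps.*
2. *There is a sample of $f$ of size at most $q(\|f\|)$ such that, on every sample of $f$ containing it, the learner returns a transducer for $f$ and a valid window.*

We rely on one further known result. The algorithm OSTIA identifies the canonical transducer of every total subsequential function in polynomial time and data (Oncina et al., 1993; de la Higuera, 2010).

**Theorem 3.** *If $\mathcal S$ is tame, then for every input alphabet it has a window learner with polynomial time and data bounds, whose window is at most $n$ times the least one. If $\mathcal S$ is wild, then for some input alphabet it has no window learner with computable time and data bounds.*

*Proof.* In the tame case, run OSTIA and apply the procedure of Theorem 1 to its output. Return the resulting window, or 1 if none is found. This takes polynomial time on every sample, and the characteristic samples of OSTIA suffice.

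In the wild case, suppose that such a learner exists for the alphabet of Theorem 2. Given $t_0$, construct $f$ as in that proof. Form the sample of all pairs $(w,f(w))$ with $|w|\le q(\|f\|)$, and run the learner on it for the number of steps allowed by $p$.

If $f$ is local, this sample contains the one promised in Definition 3, so the learner returns a valid window. If $f$ is not local, it cannot do so. Testing the returned window, if there is one, therefore decides whether the iteration from $t_0$ halts. □

In the tame case, the tiers need not be supplied either. Since $\Delta$ is fixed, the learner can apply Theorem 1 to every tame system and report all those on which the target is local.

## 6 Discussion

Burness and McMullin (2019) base their learner on the fact that the 2-tiers of a function are closed under union. Tameness is a weak form of closure under union, imposed on the system of tiers. The union of two tiers need not be a tier, but the tiers inside it must connect at least two of every four mixed pairs.

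Lemmas 3 and 4 show what this condition provides. Two histories can be compared using only counters, and the zero tests on counters that can be nonzero together are nested. A similar connection between commutation graphs and nested zero tests appears in work on graph groups (Haase and Zetzsche, 2019).

The dividing line differs from the one suggested by typology. Aksënova and Deshmukh (2018) observe that the tiers of attested harmony systems tend to be nested or disjoint. In a system where any two tiers are nested or disjoint, a tier that meets two disjoint tiers and lies inside their union must equal that union. Such a system is therefore tame exactly when the union of any two disjoint tiers, each with at least two symbols, is again a tier. Partial overlap, on the other hand, can turn a wild system into a tame one, as the example in Section 1 shows.

The negative results have a specific scope. They concern the class of all functions on a system, and the attested sibilant and liquid patterns themselves need only $k=2$. They concern finding a valid window, since OSTIA learns the input-output map in either case. They also measure data against the canonical transducer. A transducer with one state for each tuple of tier suffixes may be much larger, and Theorem 3 does not rule out bounds in terms of its size.

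We have not determined the best degree in Theorem 1. Proposition 1 shows that it can be as large as $n$, while the degree obtained from Lemma 6 grows much faster. We have also not classified the subclasses of Burness and McMullin (2020, 2021b), which restrict the tiers that each input symbol may consult.

## 7 Conclusion

This paper has classified all fixed systems of output tiers by the window that total subsequential functions may require on them. Tame systems have polynomial windows, a polynomial-time locality test and an efficient window learner. Wild systems have no computable window bound, no locality test and no window learner with computable bounds. No system has intermediate behaviour, and the side on which a system falls can be read off from its tiers.
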